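# The Exact Cost of Energy-Based Policies: Ranking Noise Contrastive Estimation with Self-Generated Negatives

Claude

*Autonomous unpublished manuscript*

## Abstract

Energy-based policies trained by ranking noise contrastive estimation (R-NCE) across noise levels can match diffusion policies in experiments. Their theory is asymptotic, takes a good negative sampler as given, and does not cover the sampler used at deployment. We determine how accurate such a policy can be, given its approximation error and its compute.

Let the expert be any bounded conditional distribution on $\mathbb R^d$ blurred by Gaussian noise of scale $\sigma$, and put $C=d\log(1/\sigma)$. Suppose that the model class approximates each noise level to KL error $\varepsilon$ and the last level to error $o(1)$. With $N$ energy evaluations per action, where $\log C\ll\log N\ll C$, the optimal worst-case total variation error is
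$$\min\Big\{1,\ \frac{2\varepsilon C}{\log^2N}\Big\}+o(1).$$
R-NCE attains this value when the energy model generates its own negatives, and training is convex for linear classes. No black-box method does better with any noising process. We also show that one jointly trained ranking objective gives the deployed policy the dimension-free rate of maximum likelihood. This uses polynomially many evaluations, even if the intermediate energies have polynomially large $\chi^2$ error. No mixing or isoperimetric assumption is needed.

## 1 Introduction

A policy learned from demonstrations must often represent several distinct ways of acting in the same state. Energy-based models (EBMs) do so with one scalar function of the state and the action [1]. That function is unnormalized, which makes both training and action selection difficult in high dimension.

Singh, Tu and Sindhwani [2] gave experimental evidence that these difficulties can be overcome. They train by R-NCE [3] against a learned negative sampler. For their hardest task they introduce *interpolating EBMs*, which model every noise level between a Gaussian and the data. They prove consistency and asymptotic normality, and near efficiency when the negative sampler equals the data distribution. They also hypothesize that sharing a network across levels reduces variance.

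These results leave their central thesis unproved. A negative sampler that equals the data distribution already solves the problem, while a mismatched one can make contrastive estimation exponentially inefficient [4]. An accurate energy also need not yield an accurate policy, because the Markov chain that samples from it may not mix. So how accurate must the energies be, and how much computation turns them into a policy?

We answer this question, including the leading constant. Our contributions are the following:

- **An interpolating EBM can supply its own negatives.** The resulting ranking problem is exactly well specified, however wrong the earlier levels are. Its excess risks bound the error of the policy that is actually executed (Theorems 4.3 and 4.4).
- **The optimal error is $2\varepsilon C/\log^2N$.** Level-by-level R-NCE attains it (Theorem 4.1). Polynomial cost is therefore possible exactly when the KL error per level is $O(\log^2C/C)$.
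- **No noising process does better.** The matching lower bound covers Gaussian noise, masking, blurring, autoregressive prefixes and every other family of channels (Theorem 4.6).
- **Joint training has the rate of maximum likelihood.** For a finite class $\mathscr F$ of shared networks and $n$ demonstrations, the squared Hellinger error is at most $(2\log|\mathscr F|+1)/n$. Only the last level needs to be realizable (Theorem 4.7).

## 2 Related work

**Contrastive Training of EBMs.** Intermediate distributions appear in telescoping ratio estimation [5], recovery likelihood [6] and spatiotemporal NCE [7]. Qin and Risteski [8] bound the asymptotic variance of annealed score matching for Gaussian mixtures. Chewi et al. [9] prove asymptotic efficiency of denoising score matching.

The closest training method is that of Olmin et al. [10]. They identify R-NCE with conditional importance sampling and extend it through conditional sequential Monte Carlo (SMC). Lawson et al. [11] interpret the ranking objective as a likelihood bound for a resampling procedure. We use both ideas, together with the change of measure behind conditional SMC [12]. What we add are finite-sample and optimality guarantees for the resulting policy.

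**Sampling with Imperfect Guidance.** Sinclair and Jerrum [13] showed that constant-factor errors at intermediate stages of sampling can be corrected. Recent work analyzes SMC guided by approximate value functions [14, 15]. The closest result is the coverage bound of Golowich et al. [14]. Combined with Markov's inequality, it gives an error of order $\varepsilon T/\log K$ for $T$ steps and $K$ particles. Merging steps into blocks in their bound suggests the order in Theorem 4.1, with twice the constant. They also show that bounded $\chi^2$ errors suffice in total variation, and Theorem 4.3(b) is a KL counterpart of that result.

These bounds take the guidance as given. Ours are stated in terms of the losses that training minimizes. Our resampling rule combines auxiliary resampling probabilities [16] with a defensive mixture [17].

**Lower Bounds for Diffusion Sampling.** Xun and Price [18] use random codes of unknown rate to lower bound the number of score evaluations. Wang and Zhang [19] and Chen et al. [20] obtain the optimal count up to logarithms, using a cutoff on each codeword's likelihood ratio. Our hard instance adapts both devices, and its KL estimate is the usual soft-covering calculation (see, e.g., [21]). Those papers assume accurate scores. An energy that is accurate in KL need not have an accurate gradient, so our question and its answer are different.

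## 3 Ranking with Self-Generated Negatives

### 3.1 Notation

A context $x$ is drawn from an arbitrary law. Given $x$, a clean action $A\in\mathbb R^d$ has an arbitrary law supported on $\{\|a\|^2\le d\}$, a set that contains $[-1,1]^d$. For a fixed $\sigma\in(0,1)$, the expert action is
$$Y=\sqrt{1-\sigma^2}\,A+\sigma Z,\qquad Z\sim\mathcal N(0,I).$$
Its conditional density is $p(\cdot\mid x)$. The error of a policy $\pi$ is
$$\mathrm{err}(\pi)=\mathbb E_x\,\mathrm{TV}\big(p(\cdot\mid x),\pi(\cdot\mid x)\big).$$
We usually suppress $x$, and all divergences are averaged over it. Put
$$C=d\log(1/\sigma),\qquad T=\lceil C\rceil,\qquad b=C/T\le1 .$$
The number $C$ is the Shannon capacity of the channel $A\mapsto Y$.

**The interpolant.** For $0\le j\le T$ let $\sigma_j=\sigma^{j/T}$ and $\rho_j=1-\sigma_j^2$. Let $\varphi$ be the standard Gaussian density. For $j\ge1$ define
$$q_j(\cdot\mid y)=\mathcal N\big(\kappa_jy,(1-\kappa_j^2)I\big),\qquad \kappa_j^2=\rho_{j-1}/\rho_j .$$
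These kernels are reversible with respect to $\varphi$. Set $Y_T=Y$ and draw $Y_{j-1}\sim q_j(\cdot\mid Y_j)$. Then $Y_j$ has the law of $\sqrt{\rho_j}A+\sigma_jZ$. We write $p_j$ for its density, so $p_0=\varphi$ and $p_T=p$. These are the marginals of the trigonometric interpolant in [2], on a geometric grid of noise scales.

**The model.** An interpolating EBM is a tuple $f=(f_1,\dots,f_T)$ of real measurable functions of $(x,y)$. We set $f_0=\log\varphi$ and write
$$Z_j=\int e^{f_j},\qquad p_{f,j}=e^{f_j}/Z_j,\qquad \varepsilon_j(f_j)=\mathrm{KL}(p_j\,\|\,p_{f,j}).$$
If $Z_j=\infty$, the divergence is $+\infty$. No algorithm below evaluates $Z_j$.

### 3.2 Algorithm

The sampler keeps $K\ge2$ candidates. Each has a position $y$, an importance weight $u$, a rank probability $w$ and a priority $h$. A switch $\gamma\in\{0,1\}$ turns *memory* on or off.

> **Algorithm 1: the policy $\pi_f$.**
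>
> 1. Draw $y_0^1,\dots,y_0^K$ independently from $\varphi$. Set $u_0^i=w_0^i=1/K$ and $h_0^i=1$.
> 2. For $j=1,\dots,T$, with $H_{j-1}=\sum_k u_{j-1}^kh_{j-1}^k$:
>    - Independently for each $i$, choose a parent $k=\mathrm{pa}(i)$ with probability $u_{j-1}^kh_{j-1}^k/H_{j-1}$. Draw $y_j^i\sim q_j(\cdot\mid y_{j-1}^k)$ and set $u_j^i=H_{j-1}/(Kh_{j-1}^k)$.
>    - Let $w_j$ be the softmax over $i$ of $f_j(x,y_j^i)-\log\varphi(y_j^i)+\log u_j^i$.
>    - Set $h_j^i=w_j^i/u_j^i+\gamma\,h_{j-1}^{\mathrm{pa}(i)}$.
> 3. Return $y_T^i$ with probability $w_T^i$.

One action costs $TK$ energy evaluations. Without memory ($\gamma=0$) this is standard SMC. With memory ($\gamma=1$) a candidate retains the priority earned by its ancestors, so it can survive a stretch of levels that underrate it.

Training uses a *planted run*. Given a demonstration $(x,Y)$, generate $Y_T,\dots,Y_0$ as above and draw independent uniform indices $I_0,\dots,I_T\in\{1,\dots,K\}$. Run Algorithm 1, but force candidate $I_j$ at level $j$ to have position $Y_j$ and, for $j\ge1$, parent $I_{j-1}$. All weights are computed by the same formulas. Candidate $I_j$ is the positive example and the others are negatives. The R-NCE risk at level $j$ is
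$$L_j=\mathbb E\big[-\log w_j^{I_j}\big].$$
The positions and importance weights at level $j$ depend only on $f_1,\dots,f_{j-1}$. As a function of $f_j$, the risk $L_j$ is therefore an ordinary softmax cross-entropy.

> **Algorithm 2: level-by-level R-NCE.**
>
> For $j=1,\dots,T$, generate planted runs with $\hat f_1,\dots,\hat f_{j-1}$ held fixed. Choose $\hat f_j$ in a class $\mathscr F_j$ by minimizing $L_j$.

We say that Algorithm 2 has *tolerance* $r$ if, for every $j$ and conditionally on the earlier levels,
$$\mathbb E\,L_j(\hat f_j)\le\inf_{\mathscr F_j}L_j+r.$$
The tolerance includes both statistical and optimization error.

**Intuition.** Each level reveals at most about one nat of the action, and a population of $K=e^B$ candidates can guess $B$ nats without guidance. To make the sampler lose an action at some level, the model must underrate it by $B$ nats just before that level, by $B-1$ nats one level earlier, and so on. This costs $B^2/2$ in total. The KL budget over all levels is $\varepsilon C$, so at most a fraction $2\varepsilon C/B^2$ of the actions can be lost.

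## 4 Analysis

All proofs are in Appendix A.

### 4.1 The Optimal Error

We compare Algorithm 2 with a broad class of methods. An *interpolant* is any finite family of Markov kernels from the action $Y$ to standard Borel spaces. It must contain the identity, which we call the last level. It may have any number of levels and need not form a Markov chain.

A *black-box learner* knows the interpolant and has oracle access to one energy per level. It trains with a finite budget of demonstrations and oracle queries. It then returns a policy that makes at most $N$ further queries per action. All other computation is free.

**Theorem 4.1 (Optimal error).** *Let $C\to\infty$, $\log N/\log C\to\infty$ and $\log N/C\to0$. Suppose that*
$$\frac{2\varepsilon C}{\log^2N}\to\alpha\in[0,\infty].$$

*(a) Suppose that $\inf_{\mathscr F_j}\varepsilon_j\le\varepsilon$ for $j<T$ and $\inf_{\mathscr F_T}\varepsilon_T=o(1)$. Run Algorithm 2 with memory, with $K=\lfloor N/T\rfloor$, and with tolerance $r=o(\min\{1,\log^2N/C\})$. Then, uniformly over experts,*
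$$\mathbb E\,\mathrm{err}(\pi_{\hat f})\le\min\{\alpha,1\}+o(1).$$

*(b) For every interpolant, training budget and black-box learner, there is an instance on which*
$$\mathbb E\,\mathrm{err}\ge\min\{\alpha,1\}-o(1).$$
*The supplied energies have KL error at most $\varepsilon$ at every level, and at most $2/C$ at the last level.*

Singleton classes in (a) give a black-box learner with $r=0$, so the two parts determine the minimax error.

Together with the nonasymptotic results below, this gives the worst-case cost of reaching a fixed error $\alpha\in(0,1)$ when the last level has KL error at most $2/C$:

| Intermediate energies | Evaluations per action |
|---|---|
| None | at least $\exp((1-o(1))C)$ |
| KL error $\varepsilon$, with $\log^2C/C\ll\varepsilon\ll C$ | $\exp\big((1+o(1))\sqrt{2\varepsilon C/\alpha}\big)$ |
| KL error $O(\log^2C/C)$ | polynomial in $C$ |
| $\chi^2$ error polynomial in $C$ | polynomial in $C$ |

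### 4.2 Ranking Risk Controls the Policy

Let $w_j^\star$ be the softmax obtained by replacing $f_j$ with $\log p_j$, keeping the earlier levels fixed. The *excess ranking risk* is
$$e_j=L_j-\mathbb E\big[-\log w_j^{\star I_j}\big].$$

**Proposition 4.2 (Self-generated negatives are unbiased).** *For every $f$, $K$ and $\gamma$, the vector $w_j^\star$ is the conditional law of $I_j$ given all positions and parents through level $j$. Moreover,*
$$0\le e_j\le\varepsilon_j(f_j).$$

The upper bound does not involve the earlier levels. Their errors therefore do not compound during training.

**Theorem 4.3 (Sampling without memory).** *Let $\gamma=0$.*

*(a) For every $f$,*
$$\mathrm{KL}(p\,\|\,\pi_f)\le\sum_{j=1}^Te_j+\frac{21T}{K}.$$

*(b) If $1+\chi^2(p_j\,\|\,p_{f,j})\le W$ for all $0\le j<T$, then*
$$\mathrm{KL}(p\,\|\,\pi_f)\le e_T+6T\,(W/K)^{1/3}.$$

**Theorem 4.4 (Sampling with memory).** *Let $\gamma=1$ and $0<\delta\le1/3$. Put $\ell=\log(T/\delta)$ and*
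$$\beta=\log K-3\sqrt{\ell\log K}-8\ell .$$
*If $\beta>0$, then for every $f$,*
$$\mathrm{err}(\pi_f)\le\frac{2C}{\beta^2}\cdot\frac1T\sum_{j=1}^{T-1}e_j+\sqrt{e_T/2}+4\delta .$$

Theorems 4.3(a) and 4.4 allow energies that are discontinuous, unbounded or not normalizable. The energies enter only through their excess training risks.

For linear classes, the entire procedure runs in polynomial time.

**Corollary 4.5 (Convex training).** *Let*
$$\mathscr F_j=\{\log\varphi+\langle\theta,\Psi_j\rangle:\|\theta\|\le1\},\qquad \|\Psi_j(x,y)\|\le G.$$
*Projected stochastic gradient descent with $n$ fresh demonstrations per level has tolerance $2G/\sqrt n$. It uses $O(nT^2K)$ feature evaluations and vector operations. With $\gamma=0$,*
$$\mathbb E\,\mathrm{KL}(p\,\|\,\pi_{\hat f})\le\sum_{j=1}^T\inf_{\mathscr F_j}\varepsilon_j+\frac{2TG}{\sqrt n}+\frac{21T}K .$$

### 4.3 No Interpolant Does Better

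**Theorem 4.6 (Lower bound).** *Let $C\ge3$, $N\ge1$ and $\alpha\in[0,1]$. Put*
$$B=\log\big(C(N+1)\big),\qquad J=\big\lfloor C-B-4\sqrt{C\log C}\big\rfloor-2,$$
*and assume $J\ge1$. For every interpolant and training budget, there is a finite context space with the following property. Every black-box learner has $\mathbb E\,\mathrm{err}\ge\alpha-2/C$ on some instance whose energies have KL error at most*
$$\frac{\alpha\,(B+\log C+3)^2}{2J}+\frac2C$$
*at every level, and at most $2/C$ at the last level.*

For the Gaussian interpolant, the proof also applies when a query returns derivatives of the energy. It therefore covers Langevin and Hamiltonian samplers.

Taking $\alpha=1$ and only the last level gives the first row of the table. A single-scale EBM can have KL error $2/C$ and still be useless with fewer than $\exp((1-o(1))C)$ evaluations.

### 4.4 Joint Training at the Rate of Maximum Likelihood

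Algorithm 2 pays a statistical cost at every level. We now share one model across levels, as in [2]. Let $\mathscr F$ be a finite class of tuples $f$, such as one time-conditioned network with finite-precision weights.

Take $\gamma=0$ and $n$ independent demonstrations. Fix the random seeds of one planted run per demonstration, and let
$$\hat f\in\operatorname*{argmin}_{f\in\mathscr F}\ \sum_{\text{demonstrations}}\ \sum_{j=1}^T-\log w_j^{I_j}.\tag{4.1}$$
Each $f$ is evaluated against the negatives that it generates. Write $\mathrm{Hel}^2(p,\pi)=\mathbb E_x\int(\sqrt p-\sqrt\pi)^2$.

**Theorem 4.7 (Dimension-free rate).** *Suppose that some $f\in\mathscr F$ has $\varepsilon_T(f_T)\le\varepsilon_\star$ and $1+\chi^2(p_j\,\|\,p_{f,j})\le W$ for all $0\le j<T$. If $K\ge W(6Tn)^3$, then*
$$\mathbb E\,\mathrm{Hel}^2(p,\pi_{\hat f})\le\varepsilon_\star+\frac{2\log|\mathscr F|+1}{n}.$$
*If some $f\in\mathscr F$ is exact at every level, then $K\ge21Tn$ suffices, with $\varepsilon_\star=0$.*

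Up to the term $1/n$, this is the classical finite-class bound for maximum likelihood [22, 23]. Here it holds for the executed policy, and no partition function is computed. The complexity of the shared network is paid once rather than $T$ times. This is one precise form of the variance reduction hypothesized in [2].

One might expect a model to lower (4.1) by generating easy negatives. The proof shows that it gains nothing from this: the summed loss is, up to a constant, minus the logarithm of an unbiased estimate of the policy's own density. Evaluating (4.1) has polynomial cost, but the objective is nonconvex, and Theorem 4.7 assumes that it is minimized.

## 5 Conclusion

Interpolating EBMs trained by ranking give accurate high-dimensional policies without an accurate negative sampler or a rapidly mixing chain. Their worst-case sensitivity to approximation error is governed by the capacity $C$, and R-NCE with self-generated negatives has the least possible sensitivity.

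The lower bound concerns black-box access and interpolants fixed in advance. It does not cover methods that inspect network weights or adapt the noising process to the expert. Our polynomial exponents are not optimized, and we report no experiments. A natural next question is whether a learned proposal can replace $C$ by the information $I(A;Y\mid x)$ that the expert's actions actually carry.

## A Proofs

In Sections A.1–A.4 we fix the context. The resulting bounds are concave in the context-wise risks and divergences, so Jensen's inequality gives the averaged statements.

Let $g_j=p_j/\varphi$. By reversibility, $(Y_0,\dots,Y_j)$ has density
$$g_j(y_j)\,\varphi(y_0)\prod_{l=1}^jq_l(y_l\mid y_{l-1}).\tag{A.1}$$
In particular, $\int g_j(y')q_j(y'\mid y)\,dy'=g_{j-1}(y)$.

### A.1 Information Gained Between Levels

**Lemma A.1.** *Let $0\le l<j\le T$, $\Delta=(j-l)b$ and $\lambda\in[0,1]$. Then*
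$$\mathbb E\Big[\Big(\frac{g_j(Y_j)}{g_l(Y_l)}\Big)^\lambda\Big]\le e^{\lambda\Delta+\lambda^2\Delta}.$$

*Proof.* Put
$$\kappa^2=\frac{\rho_l}{\rho_j},\qquad U=\frac{Y_j-\kappa Y_l}{\sqrt{1-\kappa^2}},\qquad \tau=1-\frac{\sigma_j^2}{\sigma_l^2},$$
so that $(1-\tau)^{-d/2}=e^\Delta$. By (A.1), $g_j(Y_j)/g_l(Y_l)$ is the conditional density of $U$ given $Y_l$, relative to $\mathcal N(0,I)$. This density is a mixture over $A$. Since $t\mapsto t^{1+\lambda}$ is convex, it suffices to bound the same moment for the conditional density given $(A,Y_l)$.

Given $A=a$, the vector $U$ is Gaussian with mean $\sqrt\tau\sigma_la$ and covariance $(1-\tau\sigma_l^2)I$. Given also $Y_l$, it is $\mathcal N(m,(1-\tau)I)$. Hence the conditional mean satisfies $m\sim\mathcal N(\sqrt\tau\sigma_la,\tau\rho_lI)$. Given $m$, a Gaussian integral shows that the moment equals
$$(1-\tau)^{-\lambda d/2}(1+\lambda\tau)^{-d/2}e^{\vartheta\|m\|^2/2},\qquad\vartheta=\frac{\lambda(1+\lambda)}{1+\lambda\tau}.$$

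Note that $1-\vartheta\tau=(1-\lambda^2\tau)/(1+\lambda\tau)>0$. Using $\|a\|^2\le d$, and then $e^z\le(1-z)^{-1}$ for $z<1$,
$$\mathbb E\,e^{\vartheta\|m\|^2/2}\le(1-\vartheta\tau\rho_l)^{-d/2}\exp\Big(\frac d2\cdot\frac{\vartheta\tau(1-\rho_l)}{1-\vartheta\tau\rho_l}\Big)\le(1-\vartheta\tau)^{-d/2}.$$
The moment is therefore at most $e^{\lambda\Delta}(1-\lambda^2\tau)^{-d/2}$. Bernoulli's inequality $1-\lambda^2\tau\ge(1-\tau)^{\lambda^2}$ finishes the proof. ∎

### A.2 The Planted Run

Let $\mathsf Q$ be the law of Algorithm 1 and $\mathsf P$ the law of the planted run. Let $\mathcal H_j$ consist of all positions and parent indices through level $j$. Define the *share* of a candidate and the total share by
$$s_j^i=u_j^i\,g_j(y_j^i),\qquad M_j=\sum_is_j^i .$$
Then $w_j^{\star i}=s_j^i/M_j$.

**Lemma A.2.** *For nonnegative measurable $\Phi$, which in (A.2) may depend on $\mathcal H_{j-1}$,*
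$$\mathbb E_{\mathsf Q}\Big[\sum_iu_j^i\,\Phi(\mathrm{pa}(i),y_j^i)\,\Big|\,\mathcal H_{j-1}\Big]=\sum_ku_{j-1}^k\int\Phi(k,y)\,q_j(y\mid y_{j-1}^k)\,dy,\tag{A.2}$$
$$\mathbb E_{\mathsf P}\,\Phi(\mathcal H_j,I_j)=\mathbb E_{\mathsf Q}\sum_is_j^i\,\Phi(\mathcal H_j,i).\tag{A.3}$$

*Proof.* The probability of choosing parent $k$, multiplied by the weight of the resulting child, is $u_{j-1}^k/K$. Summing over the $K$ children gives (A.2).

For (A.3), fix a history and a candidate $i$ at level $j$, with ancestors $i_0,\dots,i_j=i$. Compare the density of the history under $\mathsf Q$ with its joint density under $\mathsf P$ together with $I_j=i$. The factors for candidates off this lineage agree. On the lineage, $\mathsf P$ has the factor $K^{-(j+1)}$ and the path density (A.1), and has no parent probabilities. The ratio is
$$K^{-(j+1)}g_j(y_j^i)\prod_{l<j}\frac{H_l}{u_l^{i_l}h_l^{i_l}}=\frac{g_j(y_j^i)}K\prod_{l<j}\frac{u_{l+1}^{i_{l+1}}}{u_l^{i_l}}=s_j^i.\qquad∎$$

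By (A.2), $M_j$ is a positive $\mathsf Q$-martingale with $M_0=1$. By (A.3), it is the density of $\mathsf P$ relative to $\mathsf Q$ on $\mathcal H_j$.

*Proof of Proposition 4.2.* Equation (A.3) identifies $w_j^\star$ as the posterior of $I_j$. Put
$$R_j=w_j^{\star I_j}/w_j^{I_j}.$$
Then $e_j=\mathbb E_{\mathsf P}\log R_j=\mathbb E_{\mathsf P}\mathrm{KL}(w_j^\star\|w_j)\ge0$.

Suppose that $Z_j<\infty$, and let $S_j=\sum_iu_j^ie^{f_j(y_j^i)}/\varphi(y_j^i)$. Iterating (A.2) gives $\mathbb E_{\mathsf Q}S_j=Z_j$. Hence
$$R_j=\frac{p_j(Y_j)}{p_{f,j}(Y_j)}\,V_j,\qquad V_j=\frac{S_j}{Z_jM_j},\qquad\mathbb E_{\mathsf P}V_j=1 .\tag{A.4}$$
Jensen's inequality gives $e_j\le\varepsilon_j(f_j)$. ∎

We record two more facts. By (A.3), $\mathbb E_{\mathsf P}[1/R_j]=\mathbb E_{\mathsf Q}M_j=1$. Since $(\log R-1)_+\le\log R-1+1/R$,
$$\mathbb E_{\mathsf P}(\log R_j-1)_+\le e_j .\tag{A.5}$$
Also $R_0=1$, and the definitions give
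$$\frac{w_j^{I_j}}{u_j^{I_j}}=\frac{g_j(Y_j)}{M_jR_j}.\tag{A.6}$$

### A.3 Sampling Without Memory

*Proof of Theorem 4.3.* Let $\Lambda_f=w_T^{I_T}/s_T^{I_T}=1/(M_TR_T)$. By (A.3), for $\Phi\ge0$,
$$\mathbb E_{\mathsf P}[\Lambda_f\Phi(Y)]=\mathbb E_{\mathsf Q}\sum_iw_T^i\Phi(y_T^i)=\int\Phi\,d\pi_f .$$
That is,
$$\mathbb E_{\mathsf P}[\Lambda_f\mid Y]=\pi_f(Y)/p(Y).\tag{A.7}$$
Jensen's inequality yields
$$\mathrm{KL}(p\|\pi_f)\le\mathcal E(f):=-\mathbb E_{\mathsf P}\log\Lambda_f=e_T+\mathbb E_{\mathsf P}\log M_T .$$
We prove both bounds for the larger quantity $\mathcal E(f)$.

Condition on $\mathcal H_j$, $I_j$, $I_{j+1}$ and $Y_{j+1}$. Each of the $K-1$ negatives at level $j+1$ has expected share $M_j/K$. Since $\gamma=0$, we have $H_j=1$ and $h_j^i=w_j^i/u_j^i$. By (A.6), the positive has share $M_jR_jD_j/K$, where
$$D_j=g_{j+1}(Y_{j+1})/g_j(Y_j).$$
Conditional Jensen at each level gives
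$$\mathcal E(f)\le e_T+\sum_{j=0}^{T-1}\mathbb E_{\mathsf P}\log\Big(1+\frac{R_jD_j}K\Big).$$
Lemma A.1 with $\lambda=1$ gives $\mathbb ED_j\le e^2$.

For (a), use $\log(1+RD/K)\le eD/K+(\log R-1)_+$, together with (A.5) and $e^3<21$.

For (b), use $\log(1+t)\le3t^{1/3}$. Apply Hölder's inequality to $D_j$ and the two factors of $R_j$ in (A.4). Their means are at most $e^2$, $W$ and $1$. Each summand is then at most $3(e^2W/K)^{1/3}\le6(W/K)^{1/3}$. ∎

### A.4 Sampling With Memory

*Proof of Theorem 4.4.* Write $B=\log K$ and $\eta=\delta^2/T$. The assumptions give $\ell\ge1$ and $B>8\ell$, so $1/K\le\eta$.

The expert action can be generated by drawing $\mathcal H_T$ from $\mathsf P$ and an index from $w_T^\star$. The policy draws $\mathcal H_T$ from $\mathsf Q$ and an index from $w_T$. By the triangle inequality and Pinsker's inequality,
$$\mathrm{TV}(p,\pi_f)\le\mathbb E_{\mathsf Q}(1-M_T)_++\sqrt{e_T/2}.\tag{A.8}$$

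**Step 1: only large shares matter.** Call a candidate *light* if it and all its ancestors have share at most $\eta$. Let $X_j$ be the total share of the light candidates at level $j$. Then $X_0=1$, and (A.2) gives $\mathbb E_{\mathsf Q}[X_j\mid\mathcal H_{j-1}]\le X_{j-1}$.

Given $\mathcal H_{j-1}$, the variable $X_j$ is a sum of independent terms in $[0,\eta]$. So the increment $\xi_j=X_j-\mathbb E_{\mathsf Q}[X_j\mid\mathcal H_{j-1}]$ satisfies $\mathbb E_{\mathsf Q}\xi_j^2\le\eta\,\mathbb E_{\mathsf Q}X_j\le\eta$. It follows that
$$\mathbb E_{\mathsf Q}X_j^2\le1+j\eta\le2 .\tag{A.9}$$

Write $X_T=1-\Xi+\sum_j\xi_j$, where $\Xi\ge0$. Let $F$ be the event that the positive at level $T$ is not light. By (A.3), $\mathbb E_{\mathsf Q}\Xi=1-\mathbb E_{\mathsf Q}X_T=\mathsf P(F)$. Since $M_T\ge X_T$,
$$\mathbb E_{\mathsf Q}(1-M_T)_+\le\mathsf P(F)+\sqrt{T\eta}=\mathsf P(F)+\delta .\tag{A.10}$$

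**Step 2: two unlikely events.** Let $\Gamma=(T/\delta)^2$. For $0\le j<T$, let
$$E_j=\{H_j>T\Gamma\}\cup\{\max_{l\le j}M_l>\Gamma\}.$$
By (A.2), $\mathbb E_{\mathsf Q}[H_j\mid\mathcal H_{j-1}]=1+H_{j-1}$, so $\mathbb E_{\mathsf Q}H_j=j+1\le T$. Markov's inequality and the maximal inequality give $\mathsf Q(E_j)\le2/\Gamma$. By (A.3), (A.9) and Cauchy–Schwarz,
$$\mathsf P(E_j,\ \text{the positive at level $j$ is light})=\mathbb E_{\mathsf Q}[X_j\mathbf 1_{E_j}]\le2\delta/T .$$
The union $F_1$ of these events has probability at most $2\delta$.

Let $F_2$ be the event that some pair $l<j$ with $(j-l)b\le B$ satisfies
$$\log\frac{g_j(Y_j)}{g_l(Y_l)}>(j-l)b+3\sqrt{B\ell}.$$
Apply Lemma A.1 with $\lambda=\frac32\sqrt{\ell/B}\le1$. Each pair has probability at most $e^{-9\ell/4}\le\delta/T^2$, so $\mathsf P(F_2)\le\delta$.

**Step 3: a large share forces many ranking errors.** Work on $F\setminus(F_1\cup F_2)$. Let $j+1$ be the first level at which the positive has share above $\eta$. The positive at level $j$ is light, so $E_j$ does not occur.

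Memory gives $h_j^{I_j}\ge w_l^{I_l}/u_l^{I_l}$ for every $l\le j$. By (A.6),
$$\eta<\frac{H_j\,g_{j+1}(Y_{j+1})}{K\,h_j^{I_j}}\le\frac{T\Gamma^2}K\,R_l\,\frac{g_{j+1}(Y_{j+1})}{g_l(Y_l)} .$$
Suppose that $(j-l)b\le\beta$, so that $(j+1-l)b\le B$. Since $\log(T\Gamma^2/\eta)=6\ell$ and $b\le1\le\ell$, taking logarithms gives
$$\log R_l-1>\beta-(j-l)b .$$
This inequality fails for $l=0$, because $R_0=1$. Hence $jb>\beta$, and every integer $i\ge0$ with $ib\le\beta$ corresponds to a level $l=j-i\ge1$. Therefore
$$\sum_{l=1}^{T-1}(\log R_l-1)_+\ge\sum_{i\ge0}(\beta-ib)_+\ge\frac{\beta^2}{2b}.$$
Markov's inequality and (A.5) give
$$\mathsf P(F)\le3\delta+\frac{2b}{\beta^2}\sum_{l=1}^{T-1}e_l .$$
Combining this with (A.8), (A.10) and $b=C/T$ proves the theorem. ∎

### A.5 Training

Apply Proposition 4.2 to each $f_j\in\mathscr F_j$, with the earlier levels fixed at their trained values. If Algorithm 2 has tolerance $r$, its output satisfies
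$$\mathbb E\,e_j\le\inf_{\mathscr F_j}\varepsilon_j+r .\tag{A.11}$$

*Proof of Corollary 4.5.* The loss $-\log w_j^{I_j}$ is convex in $\theta$. Its gradient is $\sum_iw_j^i\Psi_j(x,y_j^i)-\Psi_j(x,Y_j)$, which has norm at most $2G$.

For a convex objective on the unit ball with unbiased gradients of norm at most $2G$, the average of $n$ projected steps from the origin, with step size $1/(2G\sqrt n)$, has expected suboptimality at most $2G/\sqrt n$ [24]. There are $nT$ planted runs, each of cost $O(TK)$. The KL bound follows from (A.11) and Theorem 4.3(a). ∎

*Proof of Theorem 4.7.* For $\gamma=0$ we have $u_{j+1}^{I_{j+1}}=u_j^{I_j}/(Kw_j^{I_j})$. Therefore
$$\Lambda_f=\frac{\varphi(Y)}{p(Y)}\prod_{j=1}^TKw_j^{I_j}.$$
Thus $\hat f$ maximizes $\sum_i\log\Lambda_{f,i}$, where $i$ indexes the demonstrations.

We now follow the standard likelihood argument [22, 23]. Let $\mathsf a(f)=\mathbb E_x\int\sqrt{p\,\pi_f}$. By (A.7) and Jensen's inequality, $\mathbb E\sqrt{\Lambda_f}\le\mathsf a(f)$. By independence,
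$$\mathbb E\sum_{f\in\mathscr F}\mathsf a(f)^{-n}\prod_{i=1}^n\sqrt{\Lambda_{f,i}}\le|\mathscr F| .$$
Keep only the term $\hat f$, take logarithms, and apply Jensen's inequality again. For every fixed $f\in\mathscr F$,
$$\mathbb E[-2\log\mathsf a(\hat f)]\le\frac{2\log|\mathscr F|}n-\frac1n\,\mathbb E\sum_i\log\Lambda_{\hat f,i}\le\frac{2\log|\mathscr F|}n+\mathcal E(f).$$
Also $\mathrm{Hel}^2=2(1-\mathsf a)\le-2\log\mathsf a$. Under either hypothesis, Section A.3 and Proposition 4.2 give an $f$ with $\mathcal E(f)\le\varepsilon_\star+1/n$. ∎

### A.6 The Lower Bound

*Proof of Theorem 4.6.* Let $\mu$ be $\mathcal N(0,I)$ conditioned on $\|a\|^2\le d$. The median of a $\chi^2_d$ variable is below $d$, so $\mu$ has density at most $2\varphi$.

Index the levels of the interpolant by $t$, and write $t=*$ for the last level. When $A\sim\mu$, let $\mu_t$ be the law of the observation $Y_t$ at level $t$. Let $r_t(a,\cdot)$ be the density of $Y_t$ given $A=a$, relative to $\mu_t$. It exists because $Y_t$ is obtained from $Y$ by a Markov kernel. Choose a jointly measurable version with $\int r_t(a,y)\,\mu(da)=1$ for every $y$.

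We specify energies relative to the known measure $\mu_t$. Passing to another base measure adds a known function.

**Step 1: information at the last level.** Let
$$\iota=\log\frac{\sigma^{-d}\varphi(Z)}{\varphi(Y)}=C+\tfrac12\big(\|Y\|^2-\|Z\|^2\big).$$
Since $\mu_*$ has density at most $2\varphi$, we have $r_*(A,Y)\ge e^\iota/2$.

If $A\sim\mathcal N(0,I)$, then $\iota-C$ is distributed as $\sqrt{1-\sigma^2}$ times the inner product of two independent standard Gaussian vectors. For $|\lambda|\le1$ this gives
$$\mathbb E\,e^{\lambda(\iota-C)}=\big(1-\lambda^2(1-\sigma^2)\big)^{-d/2}\le e^{\lambda^2C}.$$
Take $\lambda=-2\sqrt{\log C/C}$, which is admissible because $J\ge1$. Changing the prior to $\mu$ costs a factor of two, so
$$\Pr\big[\iota<C-4\sqrt{C\log C}\big]\le2C^{-4}.$$
By the choice of $J$,
$$\Pr\big[r_*(A,Y)<2e^{J+B}\big]\le2C^{-4}.\tag{A.12}$$

**Step 2: a hard context.** Draw $k$ uniformly from $\{1,\dots,J\}$ and put $m_k=\lceil e^k\rceil\le2e^k$. Draw codewords $a_1,\dots,a_{m_k}$ independently from $\mu$, and let the clean action be uniform on them. Relative to $\mu_t$, the true density at level $t$ is $\sum_ir_t(a_i,y)/m_k$.

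Call a term of this sum *visible* if it is at least $e^B$, and *hidden* otherwise. Let $v_t(y)$ and $z_t(y)$ be the sums of the visible and hidden terms. Put $\bar z_t(y)=\mathbb E[z_t(y)\mid k]$, and supply the energy
$$f_t=\log\big(v_t+\bar z_t+1/C\big).$$
Its partition function $Z_t$ has mean $1+1/C$, so $\mathbb E\log Z_t\le1/C$.

**Step 3: the energy is accurate.** By the log-sum inequality, the KL error at level $t$ is at most
$$\int z_t\log\frac{z_t}{\bar z_t+1/C}\,d\mu_t+\log Z_t .$$
Fix $k$ and $y$, and write $z_t=\sum_i\zeta_i$ with independent, identically distributed terms. Use symmetry, and then Jensen's inequality over $\zeta_2,\dots,\zeta_{m_k}$, whose sum has mean at most $\bar z_t$. This gives
$$\mathbb E\Big[z_t\log\frac{z_t}{\bar z_t+1/C}\Big]\le m_k\,\mathbb E\big[\zeta_1\log(1+C\zeta_1)\big].$$
Integrate over $y$, and write $r=r_t(A,Y_t)$ with $A\sim\mu$. The expected KL error is at most
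$$\frac1C+\mathbb E\Big[\frac1J\sum_{k=1}^J\mathbf 1\{r<m_ke^B\}\log\Big(1+\frac{Cr}{m_k}\Big)\Big].\tag{A.13}$$

Fix $r$, and let $k_0$ be the first index for which the indicator is one, if there is any. Then $r/m_{k_0+i}\le2e^{B-i}$. With $D=B+\log(2C)$, the sum over $k$ is at most
$$\sum_{i\ge0}\log(1+e^{D-i})\le\int_{-\infty}^{D+1}\log(1+e^s)\,ds\le\frac{(D+1)^2}2+2\le\frac{(B+\log C+3)^2}2 .$$
So the expected KL error at every level is at most
$$\frac{(B+\log C+3)^2}{2J}+\frac1C.$$
This calculation uses no property of the channel at level $t$.

At the last level, (A.12) and (A.13) give the better bound $1/C+2C^{-4}\log(1+Ce^B)<2/C$.

**Step 4: the code is hard to find.** For fixed $k$, $t$ and $y$, Markov's inequality and a union bound give $\Pr[v_t(y)>0]\le e^{-B}$.

Consider a policy that has no prior information about the codewords. Tell it $k$, and answer its queries using $\log(\bar z_t+1/C)$. Its $N$ queries and its output are then independent of the codewords. Treat the output as one more query, at the last level. With probability at least $1-(N+1)e^{-B}=1-1/C$, none of these points has a visible term. On that event the run agrees with the run against $f$, and the output lies outside $G=\{v_*>0\}$.

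By (A.12), the expert gives $G$ an expected mass of at least $1-2C^{-4}$. The expected total variation error is therefore at least
$$1-1/C-2C^{-4}.$$
For Gaussian channels $r_t(a,\cdot)$ is continuous, so $\{v_t=0\}$ is open. The two energies then agree near each query, and the same argument covers derivative queries.

**Step 5: a fixed instance.** Let the context be uniform on a finite set $\mathsf X$. Independently for each context, use the hard construction with probability $\alpha$. Otherwise take $A\sim\mu$ and supply the exact energies.

Suppose that training uses at most $N_{\rm tr}$ demonstrations and queries in total. The test context is untouched by training with probability at least $1-N_{\rm tr}/|\mathsf X|$. In that case its construction is independent of the training record and of all other contexts, so Step 4 applies. Averaged over instances, the error is at least
$$\alpha\,\big(1-N_{\rm tr}/|\mathsf X|\big)\big(1-1/C-2C^{-4}\big).$$

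There are finitely many levels. By Step 3 and the law of large numbers, all the KL bounds in the theorem hold with probability tending to one as $|\mathsf X|\to\infty$. This probability does not depend on the learner. Since errors lie in $[0,1]$ and $1/C+2C^{-4}<2/C$, for large $|\mathsf X|$ some instance satisfies the KL bounds and has expected error at least $\alpha-2/C$. ∎

### A.7 The Optimal Error

*Proof of Theorem 4.1.* For (a), apply Theorem 4.4 with $\delta=1/C$. Then $\ell=O(\log C)=o(\log N)$, so $\beta=(1-o(1))\log N$. By (A.11) and Jensen's inequality,
$$\mathbb E\,\mathrm{err}(\pi_{\hat f})\le\frac{2C(\varepsilon+r)}{\beta^2}+\sqrt{\frac{\inf_{\mathscr F_T}\varepsilon_T+r}2}+\frac4C .$$
The right side tends to $\alpha$, and the error never exceeds one.

For (b), the case $\alpha=0$ is trivial. Otherwise fix $0<\alpha'<\min\{\alpha,1\}$ and apply Theorem 4.6 with $\alpha'$. Here $J=(1-o(1))C$ and $B+\log C+3=(1+o(1))\log N$. The KL error per level is therefore at most
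$$(\alpha'+o(1))\frac{\log^2N}{2C},$$
which is eventually below $\varepsilon$. The policy error is at least $\alpha'-2/C$. Letting $\alpha'$ increase to $\min\{\alpha,1\}$ completes the proof. ∎
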